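# Gossiping in Optical Networks: Wavelengths versus Load

Claude

*Autonomous unpublished manuscript*

**Abstract.** In optical gossiping every vertex of a network with bidirectional links is connected to every other vertex by a path, and paths sharing an arc must receive different wavelengths. The number $w$ of wavelengths needed is at least the minimum arc load $\pi$, and the two coincide in many classical networks. We show that their ratio is unbounded: there are $n$-vertex networks of maximum degree three with $w/\pi=\Omega(\sqrt{\log n}/(\log\log n)^{3/2})$. The ratio remains unbounded for any fixed number of fibers per arc, even with $o(\log n/(\log\log n)^3)$ wavelength conversions per request. We also prove that approximating $w$ within any constant factor is NP-hard in networks of maximum degree three. Unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(N^{O(\log\log N)})$, the same holds for a factor $(\log n)^\gamma$, for some $\gamma>0$.

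## 1. Introduction

A *network* is a connected simple graph $G$ on $n$ vertices in which each edge stands for two opposite arcs. A *request* is an ordered pair of distinct vertices. A *routing* assigns a directed path to each of the $n(n-1)$ requests. We compare the following two problems.

*Minimum Load Problem*

Find a routing that minimizes the largest number of paths through an arc. The optimum $\pi(G)$ is the *arc-forwarding index* of $G$.

*Minimum Wavelength Problem*

Find a routing, and a coloring of its paths with as few colors (wavelengths) as possible, such that paths of equal color are arc-disjoint. The optimum $w(G)$ is the *optical index* of $G$.

We also consider networks with better hardware. With $c$ *fibers*, an arc may carry $c$ paths of each color. With $h$ *conversions* per request, the paths may be cut at a total of at most $hn(n-1)$ places, and the resulting subpaths are colored separately. We write $w_{c,h}(G)$ for the number of colors then needed. Thus $w(G)=w_{1,0}(G)$ and $w_{c,h}(G)\ge\pi(G)/c$.

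### 1.1. Motivations

The paths of one color that leave a given vertex form a *spider*: they are arc-disjoint, and they have a common origin and distinct ends. De Santis et al. [1] studied how to reach given groups of vertices with few spiders from one center, and derived a logarithmic approximation for optical multicasting to groups. What makes a single center tractable is that spiders are governed by flows. Indeed, when all requests have the same source, the optimal number of wavelengths equals the optimal load [2].

Gossiping is the case in which every vertex is a center at once. Beauquier et al. [3] asked whether $w(G)=\pi(G)$ holds here too. It does for trees [4], for rings and hypercubes [5], and for several other families; see [6] for a list. Kosowski [7] showed that equality can fail, and that the undirected versions of the two indices are NP-hard to compute.

For the designer of a network, the more important question is whether the load determines the number of wavelengths up to a constant factor. If it did, a linear program would approximate the optical index within a constant, and converters could save only a constant factor. There is reason to hope so, because under all-to-all traffic a path that is diverted to a wrong destination still serves a request. We show that the answer is nevertheless negative.

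### 1.2. Our Results in Comparison with Previous Work

We know of no earlier family of networks in which $w/\pi$ is unbounded, and of no superconstant inapproximability result for the optical index. We prove the following.

(1) For every fixed $c\ge1$ there are infinitely many networks of maximum degree three in which, for every $h\ge0$, the ratio $R=w_{c,h}(G)/\pi(G)$ satisfies
$$R^c(R+h)=\Omega\!\left(\frac{\log n}{(\log\log n)^3}\right)\tag{1.1}$$
(Theorem 3.2). Without conversions this gives $R\ge(\log n)^{1/(c+1)-o(1)}$. To gossip in these networks with $O(\pi)$ wavelengths, the average request must be converted $\Omega(\log n/(\log\log n)^3)$ times.

(2) In networks of maximum degree three, it is NP-hard to approximate $w(G)$ within any constant. For some $\gamma>0$, no polynomial algorithm achieves ratio $(\log n)^\gamma$ unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(N^{O(\log\log N)})$ (Theorem 4.3). By contrast, randomized rounding [8] approximates $\pi(G)$ within $1+o(1)$ in these networks, since even the fractional load is at least $(n-1)/3$.

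The closest result to (1) is due to Andrews et al. [9]. They obtain an integrality gap with the same exponent $1/(c+1)$ for disjoint paths with congestion $c$, for *specially chosen* requests. We borrow their idea of gluing long paths at random so that few of them can be used together. Their requests are chosen so that detours are too long to be useful, and this argument is not available when every pair is a request.

We argue geometrically instead. Vertices have positions in a torus of high dimension, and the glued paths are straight lines. Lines that meet have almost independent directions. Hence a path that changes line often moves like a random walk, however cleverly it is chosen. Such a path does serve a request, but only between nearby positions, whereas the average request is long. Lattice lines are also used to penalize detours in lower bounds for distance preservers [10], where the penalty comes from convexity.

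## 2. A Lower Bound for Networks of Glued Lines

In this section we give the construction common to both results, and we bound the number of wavelengths it needs.

### 2.1. Constructing the Graph $H$

Fix positive integers $c,B,Q$ with $L=BQ\ge2$, and a finite set $X$ of *types*. Put
$$d=10cL,\qquad A=\mathbb Z_{2Q+1}^d,\qquad V=\{-Q,\dots,Q\}^d,\qquad D=|A|=|V|.$$
Elements of $A$ are *positions*, and elements of $V$ are *directions*. For $x\in A$, let $\|x\|$ be the $\ell_1$ norm of its representative in $V$. The *distance* $\|x-x'\|$ satisfies the triangle inequality. Its average over all pairs of positions is $dQ(Q+1)/(2Q+1)\ge dQ/2$.

A *line* is a triple $P=(x,v,\tau)\in A\times V\times X$. There are $M=D^2|X|$ lines. The position of $P$ at *level* $i\in\{0,\dots,L\}$ is $x+p_i(v)$, where
$$p_i(v)_k=\operatorname{sgn}(v_k)\left\lfloor \lfloor i/B\rfloor\,|v_k|/Q\right\rfloor,\qquad k=1,\dots,d.$$
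So $P$ goes from $x$ to $x+v$. We use two properties.

- A line is determined by its direction, its type, and its position at any given level.
- The $k$th coordinate of $p_i(v)-p_{i'}(v)$ is an odd function of $v_k$, of absolute value at most $\lceil|i-i'|/B\rceil$.

A *gluing* gives, for each level $i=1,\dots,L-1$, a partition of the lines into *junctions*. A junction consists of at most $c+1$ lines with the same position at level $i$. It is *full* if it has exactly $c+1$ lines.

A gluing defines a multigraph $H$. It has a vertex for each $x\in A$, called a *hub*. For each junction $J$ it has two vertices $J^-,J^+$, joined by an edge called a *gate*. A line $(x,v,\tau)$ with junctions $J_1,\dots,J_{L-1}$ contributes $L$ edges of its own, called *links*:
$$xJ_1^-,\quad J_1^+J_2^-,\quad\dots,\quad J_{L-1}^+(x+v).$$
The position of $J^\pm$ is the common position of the lines of $J$ at its level. Again each edge stands for two arcs.

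We need two properties of a gluing. The first measures how many lines can be used together. For $1\le m<L$, let $f(m)$ be the largest value of $|S|/M$ over all sets $S$ of lines that contain no full junction in some $m$ consecutive levels among $1,\dots,L-1$. Put
$$f(0)=1,\qquad F(m)=\sum_{j=0}^{m-1}f(j).$$

The second property says that changing lines makes little progress. A *chain* is a sequence $P_0,a_1,P_1,\dots,a_s,P_s$ of lines and levels, with $0\le s\le L$, $1\le a_j<L$ and $a_j\ne a_{j+1}$, of one of two kinds:

- an *open* chain has distinct lines;
- a *closed* chain has $s\ge2$, distinct lines $P_0,\dots,P_{s-1}$, $P_s=P_0$, and $a_s\ne a_1$.

The chain is *present* if, for every $j$, the lines $P_{j-1}$ and $P_j$ share a junction at level $a_j$. Note that pairs $\{P_{j-1},P_j\}$ having the same level are disjoint.

A *shape* is a sequence of at least two levels in which consecutive terms differ, and the absolute differences sum to at most $L$. There are $2\cdot3^{k-1}$ sequences of nonzero integers with absolute sum $k$, so there are at most $(L+1)3^L$ shapes. A shape $a_0,\dots,a_{s+1}$ and directions $v_0,\dots,v_s$ are called *fast* if
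$$\Big\|\sum_{j=0}^s\big(p_{a_{j+1}}(v_j)-p_{a_j}(v_j)\big)\Big\|_1>3d\sigma,\qquad\text{where }\ \sigma^2=\sum_{j=0}^s\left\lceil\frac{|a_{j+1}-a_j|}{B}\right\rceil^2.\tag{2.1}$$

*Definition 2.1.* An *obstruction* is either

(1) a present closed chain whose levels form a shape; or

(2) a present open chain together with two levels $a_0,a_{s+1}$, such that $a_0,\dots,a_{s+1}$ is a shape and is fast with the directions of the chain.

A line is *bad* if it occurs in an obstruction. A gluing is *diffusive* if at most $M/L^2$ lines are bad.

A random gluing is *spread* if there are numbers $\mu_i(\tau,\tau')\ge0$, with $\sum_{\tau'}\mu_i(\tau,\tau')\le1$, such that every chain with types $\tau_0,\dots,\tau_s$ is present with probability at most
$$\prod_{j=1}^s\frac{2c\,\mu_{a_j}(\tau_{j-1},\tau_j)}{D}.\tag{2.2}$$

**Lemma 2.2.** *A spread random gluing is diffusive with probability at least $9/10$.*

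*Proof.* Fix a shape and choose the directions independently and uniformly. The $d$ coordinates of the sum in (2.1) are then independent. Each coordinate $Z$ is a sum of independent symmetric variables, and the squares of their bounds add up to $\sigma^2$. Hence $\mathbb E e^{\pm Z/\sigma}\le e^{1/2}$ and $\mathbb E e^{|Z|/\sigma}\le2e^{1/2}$. By Markov's inequality, the directions are fast with probability at most $(2e^{1/2-3})^d\le e^{-d}$.

A chain can be present only if consecutive lines have equal positions at the relevant level. Given its levels, such a chain is determined by the origin of $P_0$, the directions, and the types. Summing (2.2) over these choices, the expected number of open obstructions of a given shape is at most
$$D\cdot e^{-d}D^{s+1}\cdot|X|\,(2c/D)^s=M(2c)^se^{-d}.$$
A closed chain has only $s$ directions to choose. Bounding its last factor $\mu$ by $1$, the corresponding expectation is at most
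$$D\cdot D^s\cdot|X|\,(2c/D)^s=M(2c)^s/D\le M(2c)^se^{-d}.$$

An obstruction has at most $L$ lines, and $6c\le e^{2c}$. So the expected number of bad lines is at most
$$2L(L+1)(6c)^Le^{-10cL}M\le 2L(L+1)e^{-8L}M\le \frac{M}{10L^2}.$$
Markov's inequality completes the proof. □

### 2.2. The Distance Covered by One Wavelength

The *span* of a path in $H$ is the distance between the positions of its ends. A *strand* is a simple directed path of $H$ that begins and ends with a link, has at most $L$ links, and has no hub in its interior. Its links split into *runs*, the maximal sequences of consecutive links belonging to one line.

The two links of a line at a junction are attached to different ends of the gate. Therefore a run of $\ell$ links moves monotonically through the levels and crosses $\ell-1$ gates. A strand with runs on lines $P_0,\dots,P_s$ thus has a shape $a_0,\dots,a_{s+1}$, where the run on $P_j$ goes from level $a_j$ to level $a_{j+1}$. Moreover, $P_{j-1}$ and $P_j$ share a junction at level $a_j$.

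**Lemma 2.3.** *A strand that uses no link of a bad line has span at most $3d\sigma$, with $\sigma$ as in (2.1).*

*Proof.* Suppose that its lines are not distinct, and take $P_i=P_k$ with $k-i>0$ minimal. Then $k-i\ge2$.

If $a_{i+1}\ne a_k$, then $P_i,a_{i+1},\dots,a_k,P_k$ is a closed obstruction. If $a_{i+1}=a_k$, then $k-i\ge3$, and both $P_{i+1}$ and $P_{k-1}$ lie in the junction of $P_i$ at this level. In that case $P_{i+1},a_{i+2},\dots,P_{k-1},a_k,P_{i+1}$ is a closed obstruction. Both cases contradict the hypothesis.

So the lines form a present open chain, and (2.1) fails for it. The sum in (2.1), reduced modulo $2Q+1$, is the difference between the positions of the ends of the strand. □

**Lemma 2.4.** *Let the gluing be diffusive, and let $1\le m<L$. Consider a family of simple directed paths in $H$ that uses every arc at most $c$ times, and in which at most $q$ paths do not start at a hub. The spans of these paths sum to at most*
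$$2cdM+6cdQf(m)M+3d\sqrt{4cLF(m)M\,(q+4cM)}.$$

*Proof.* Cut the paths at their interior hubs. Only $2M$ arcs leave hubs, so there are at most $q+2cM$ nontrivial pieces. Cut each piece again after every $L$ links, and drop the gates at the ends of the new pieces; gates have span zero. Links are traversed at most $2cLM$ times in all. We therefore obtain at most $q+4cM$ strands, and it suffices to bound the sum of their spans.

At most $2cL\cdot M/L^2$ strands use a link of a bad line, and each has span at most $dL$. They contribute at most $2cdM$. By Lemma 2.3, the others contribute at most $3d\sum\sigma$.

Let $\ell$ denote the number of links of a run. We claim that
$$\sum_{\text{runs}}(\ell-j)^+\le2cLf(j)M\qquad(0\le j<L).\tag{2.3}$$
For $j=0$ this counts link traversals. For $j\ge1$, a run crosses the gates of exactly $(\ell-j)^+$ intervals of $j$ consecutive levels. Fix such an interval and one of the two directions of travel. Let $S$ be the set of lines carrying a run that crosses the whole interval in this direction.

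The set $S$ contains no full junction in the interval, since otherwise $c+1$ paths would use the same arc of its gate. So $|S|\le f(j)M$. Each line of $S$ carries at most $c$ of these runs. Summing over the intervals and the two directions proves (2.3).

For all positive integers $\ell$ we have
$$\lceil\ell/B\rceil\le\min(\ell,m)+\frac{(\ell-m)^+}{B},\qquad \min(\ell,m)^2\le2\sum_{j=0}^{m-1}(\ell-j)^+.$$
Apply the triangle inequality in $\ell_2$ within each strand, and then the Cauchy–Schwarz inequality over the strands. Using (2.3), we get
$$\begin{aligned}\sum\sigma&\le\Big((q+4cM)\sum_{\text{runs}}\min(\ell,m)^2\Big)^{1/2}+\frac1B\sum_{\text{runs}}(\ell-m)^+\\&\le\sqrt{(q+4cM)\,4cLF(m)M}+2cQf(m)M.\end{aligned}$$
This gives the stated bound. □

### 2.3. Constructing the Network $G$

We now make the traffic between hubs dominate all other traffic, and we reduce the degrees to three. Put
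$$T=64M^2L^2,\qquad U=MT^2,\qquad\rho=D|X|.$$
The construction is given in Algorithm 1.

> **Algorithm** NETWORK$(H)$
>
> (1) Attach $\rho$ *tails* to every hub. A tail is a path on $T$ new vertices, called *clients*, with one end joined to the hub. Call the result $H'$.
>
> (2) Replace each vertex $u$ of $H$, of degree $\delta\ge2$ in $H'$, by a *switch*. For each edge $e$ at $u$, create a path $Z_e$ on $\delta-1$ vertices and attach $e$ to its first vertex. For every two edges $e,e'$ at $u$, join $Z_e$ to $Z_{e'}$ by an edge, using each vertex of these paths exactly once.
>
> (3) **Output** the resulting graph $G$.

Algorithm 1: The network defined by a gluing.

**Lemma 2.5.** *The graph $G$ is a network of maximum degree three, with $MT\le n\le2MT$ and*
$$U/2\le\pi(G)\le(c+2)U.$$
*If the lines can be colored with $\chi$ colors so that lines in a common junction differ in color, then $w(G)\le(\chi+1)U$.*

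*Proof.* The graph is simple and has maximum degree three. It is connected because any two hubs are joined by a line. There are $M$ tails and $MT$ clients. At most $2ML$ edges of $H'$ meet vertices of $H$, so the switches contain $n_0\le(4ML)^2=T/4$ vertices. This gives the bounds on $n$. The edge attaching a tail is a bridge, so $\pi(G)\ge T(n-T)\ge U/2$.

We first route the requests between clients in $H'$. Index the tails at each hub by $\mathbb Z_\rho$, and fix a bijection $\varphi:V\times X\to\mathbb Z_\rho$. In the *round* $(a,b)\in\mathbb Z_\rho^2$, each line $(x,v,\tau)$ connects tail $a+\varphi(v,\tau)$ at $x$ to tail $b+\varphi(v,\tau)$ at $x+v$. In a round, each tail is the origin of one connection and the destination of one.

Over all $\rho^2$ rounds, every ordered pair of tails is connected once for each type. Repeat each round $T^2/|X|$ times. We get $U$ rounds, in which every ordered pair of tails is connected $T^2$ times. Assign to these connections the $T^2$ pairs of clients on the two tails, discarding pairs of equal clients.

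Two walks of the same round can share an arc only at the gate of a common junction. So a round has load at most $c+1$, and it can be colored with $\chi$ colors.

In $G$, a walk that enters a switch by $e$ and leaves by $e'$ goes down $Z_e$, crosses to $Z_{e'}$, and goes up $Z_{e'}$. Each arc of the switch is then used only by walks that enter by one particular edge, or only by walks that leave by one particular edge. Hence loads and colorings are preserved. Shortening the walks to paths also preserves them.

At most $2n_0n\le U$ requests involve a vertex that is not a client. Route them arbitrarily and give each a new color. □

**Theorem 2.6.** *Let the gluing be diffusive, let $h\ge0$, and put $y=w_{c,h}(G)/U$. For every integer $m$ with $1\le m<L$,*
$$\frac yQ+y\,f(m)+\sqrt{\frac{y(y+h)\,B\,F(m)}{Q}}\ \ge\ \frac1{24c}.\tag{2.4}$$

*Proof.* Take a solution with $W=yU$ colors, and keep only the requests between clients. Contract every switch and every tail to the corresponding vertex of $H$. Each colored subpath becomes a walk in $H$, which we shorten to a simple path with the same ends. Each color still uses every arc at most $c$ times.

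There are $(MT)^2=MU$ ordered pairs of clients, and all hubs have equally many clients. By the triangle inequality, the spans of all the subpaths sum to at least $MU\cdot dQ/2$.

The first subpath of each request starts at a hub. So at most $hn^2\le4hMU$ subpaths start elsewhere. Summing Lemma 2.4 over the colors and using the Cauchy–Schwarz inequality, we obtain
$$\tfrac12dQMU\le2cdMW+6cdQf(m)MW+12dM\sqrt{cLF(m)\,W(hU+cW)}.$$
Dividing by $12cdQMU$ and using $L=BQ$ gives (2.4). □

## 3. The Ratio between Wavelengths and Load

In this section $c$ is fixed, and implicit constants may depend on it. Take $B=1$, let $Q=L$ be large, and let $|X|=c+1$. At each level, every position holds $b=(c+1)D$ lines. Partition them uniformly at random into full junctions, independently for all levels and positions.

**Lemma 3.1.** *There is a constant $C\ge1$, depending only on $c$, such that for every large $L$ some outcome is diffusive and satisfies*
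$$f(m)\le C\left(\frac{\ln L}{m}\right)^{1/c}\qquad(1\le m<L).$$

*Proof.* Generate each partition by placing the $b$ lines at random in $b$ slots, divided into groups of $c+1$. Given a chain, expose the slots of its pairs one pair at a time. Pairs at the same level are disjoint. So, whatever has been exposed, the second line of a pair joins the first with probability at most $c/(b-2L)\le2c/b$. The gluing is therefore spread, with $\mu_i\equiv1/(c+1)$, and Lemma 2.2 applies.

Fix $m$ consecutive levels and put
$$\beta=8\left(\frac{4(c+1)(2+\ln L)}{m}\right)^{1/c}\ge\frac1L.$$
We show that, with high probability, every set of at least $\beta M$ lines contains a junction in these levels. We may assume $\beta<1$. Fix a set $S$ of $s=\lceil\beta M\rceil$ lines.

At any level, the positions holding at least $\beta b/2$ lines of $S$ together hold at least $s/2$ of them. Consider such a position, holding $k$ lines of $S$. Since $L$ is large, $k\ge4c$. Expose its junctions one by one, always choosing the junction of an unexposed line of $S$. During each of the first $\lceil k/(2c+2)\rceil$ steps, more than $k/2$ lines of $S$ are unexposed. So the junction exposed lies in $S$ with conditional probability at least
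$$\left(\frac{k/2-c}{b}\right)^c\ge\left(\frac\beta8\right)^c.$$

It follows that $S$ contains no junction in the $m$ levels with probability at most
$$\exp\left(-m\,\frac{s}{4(c+1)}\left(\frac\beta8\right)^c\right)=e^{-s(2+\ln L)}.$$
There are at most $(eM/s)^s\le e^{s(1+\ln L)}$ sets $S$, and at most $L^2$ intervals of levels. The total failure probability is at most $L^2e^{-M/L}<1/2$. Together with Lemma 2.2, this proves the lemma. □

**Theorem 3.2.** *For every fixed $c\ge1$ there are a constant $\kappa>0$ and infinitely many networks $G$ of maximum degree three such that, for every $h\ge0$, the ratio $R=w_{c,h}(G)/\pi(G)$ satisfies*
$$R^c(R+h)\ge\kappa\,\frac{\log n}{(\log\log n)^3}.$$
*In particular, for $c=1$ these networks have $w(G)=\Omega\big(\pi(G)\sqrt{\log n}/(\log\log n)^{3/2}\big)$.*

*Proof.* Let $G$ be built from the gluing of Lemma 3.1, and put $y=w_{c,h}(G)/U$. By Lemma 2.5 we have $y\ge1/(2c)$ and $R\ge y/(c+2)$. Also $\log n=\Theta(L\log L)$. It therefore suffices to prove
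$$y^c(y+h)=\Omega(L/\ln^2L).\tag{3.1}$$

Let $m=\lceil(96cCy)^c\ln L\rceil$, so that $m=\Theta(y^c\ln L)$. If $m\ge L$, then (3.1) follows from $y\ge1/(2c)$.

Suppose that $m<L$. Then $y/L\le1/(96c)$ and $yf(m)\le1/(96c)$. For $1\le j\le m$, Lemma 3.1 gives
$$f(j)\le\frac{(m/j)^{1/c}}{96cy}\le\frac{m}{96cyj}.$$
Hence $F(m)=O(1+(m/y)\ln L)=O(y^{c-1}\ln^2L)$. On the other hand, Theorem 2.6 gives
$$y(y+h)F(m)\ge\frac{L}{(48c)^2}.$$
Combining the last two estimates proves (3.1). □

## 4. The Hardness of Approximation

We now use the types to encode a coloring problem. We rely on the following theorem of Khot [11], which Mastrolilli and Svensson [12] used in this form to prove the hardness of shop scheduling.

**Theorem 4.1** (see [11]). *For every sufficiently large constant $K$ there is a constant $\Delta$ for which the following holds, with $\alpha=K^{-(\log K)/25}$. Given a graph $\Gamma$ with $N$ vertices and maximum degree at most $\Delta$, it is NP-hard to distinguish between two cases:*

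*(Yes) $\Gamma$ is $K$-colorable;*

*(No) every independent set of $\Gamma$ has at most $\alpha N$ vertices.*

### 4.1. Constructing the Gluing

Let $c=1$, and let $t\ge1$ be an integer. The types are the $t$-tuples of vertices of $\Gamma$, as in the usual amplification by graph products. We may assume $2\alpha<1$. Put
$$\theta=(2\alpha)^t,\qquad\eta=\frac\theta t,\qquad\varepsilon=\frac{\alpha\theta}{t\Delta},\qquad r=\left\lceil\frac3{\varepsilon\eta^2}\right\rceil,$$
$$B=t(\Delta+1),\qquad m=(r+1)B,\qquad Q=\left\lceil\frac{Bm}{\theta^2}\right\rceil.$$

Partition the edges of $\Gamma$ into $\Delta+1$ matchings. Identify the residues modulo $B$ with the pairs $(j,\mathcal M)$, where $j\in\{1,\dots,t\}$ and $\mathcal M$ is one of these matchings. A *block* is a set of levels $\{kB,\dots,kB+B-1\}$ with $1\le k<Q$. Lines do not change position within a block.

Let $\Lambda_{j,u}$ be the set of lines whose type has $j$th entry $u$. It has $M/N$ lines, and at any level $b=DN^{t-1}$ of them are at each position.

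Consider a level $i$ with residue $(j,\mathcal M)$. For every edge $uu'\in\mathcal M$ and every position, take a uniformly random bijection between the $b$ lines of $\Lambda_{j,u}$ and the $b$ lines of $\Lambda_{j,u'}$ at that position. These bijections are independent. The matched pairs are the full junctions, and every other line is a junction by itself.

This gluing is spread. To see it, let $\mu_i(\tau,\tau')=N^{1-t}$ if the $j$th entries of $\tau$ and $\tau'$ form an edge of $\mathcal M$, and let $\mu_i(\tau,\tau')=0$ otherwise. Given that the earlier pairs of a chain are matched, an eligible pair is matched with probability at most $1/(b-L)\le2/b$. This proves (2.2).

Fix an index $j$, an edge $uu'$, and $r$ consecutive blocks. Call this triple *mixing* if the following holds for all $S\subseteq\Lambda_{j,u}$ and $S'\subseteq\Lambda_{j,u'}$:

> If there are at least $\varepsilon rD$ pairs (block, position) at which both $S$ and $S'$ have at least $\eta b$ lines, then some junction in these blocks meets both $S$ and $S'$.

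At one such pair, the random bijection avoids $S\times S'$ with probability at most $(1-\eta)^{\eta b}\le e^{-\eta^2b}$. Since $Db=M/N$, a triple fails to be mixing with probability at most
$$4^{M/N}e^{-\varepsilon rD\eta^2b}\le e^{-M/N}.\tag{4.1}$$

**Lemma 4.2.** *In the Yes case, $w(G)\le2K^tU$ for every outcome. In the No case, $w(G)\ge U/(120\,\theta)$ whenever the gluing is diffusive and all triples are mixing.*

*Proof.* In the Yes case, color each line by the $t$-tuple of the colors of the entries of its type. Lines in a common junction get different colors, so Lemma 2.5 applies with $\chi=K^t$.

In the No case we first prove $f(m)\le3\theta$. Any $m$ consecutive levels among $1,\dots,L-1$ contain $r$ consecutive blocks. Let $S$ be a set of more than $3\theta M$ lines. In each of these blocks, at least $\theta D$ positions are *rich*, meaning that more than $2\theta bN$ of the $bN$ lines there belong to $S$.

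At a rich position, let $Y_j$ be the set of vertices $u$ such that $S\cap\Lambda_{j,u}$ has at least $\eta b$ lines there. Suppose that $|Y_j|\le2\alpha N$ for all $j$. Then at most $\theta bN$ lines at the position have their type in $Y_1\times\dots\times Y_t$, and $S$ has at most $tN\eta b=\theta bN$ other lines there. This contradicts richness.

So some $Y_j$ has more than $2\alpha N$ vertices. It spans more than $\alpha N$ edges, because deleting one end of each of its edges leaves an independent set.

There are at most $t\Delta N$ pairs $(j,uu')$. Hence one of them satisfies $u,u'\in Y_j$ for at least
$$\frac{r\cdot\theta D\cdot\alpha N}{t\Delta N}=\varepsilon rD$$
pairs (block, position). By the mixing property, $S$ contains a full junction in these blocks. Thus $f(m)\le3\theta$.

Apply Theorem 2.6 with $h=0$. We have $F(m)\le m$, $Bm/Q\le\theta^2$, and $1/Q\le\theta$. So (2.4) gives $5\theta y\ge1/24$, as required. □

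### 4.2. The Reduction

The ratio between the two bounds of Lemma 4.2 is
$$\frac1{240\,(2\alpha K)^t},\tag{4.2}$$
and $\alpha K$ tends to zero as $K$ grows.

**Theorem 4.3.** *The following statements hold for networks of maximum degree three.*

*(i) It is NP-hard to approximate $w(G)$ within any constant factor.*

*(ii) There is $\gamma>0$ such that no polynomial algorithm approximates $w(G)$ within $(\log n)^\gamma$, unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(N^{O(\log\log N)})$.*

*Proof.* (i) Take $t=1$, and choose $K$ so that (4.2) exceeds the given factor. Then $L$ and $D$ are constants, and $G$ has polynomial size. It remains to find a suitable gluing deterministically.

Orient the edges of $\Gamma$ arbitrarily. At a given level and position, the lines of one type are indexed by their directions. So each random bijection is a permutation of $V$.

Label the edges greedily with at most $(2\Delta)^{L+1}$ labels, subject to two conditions: edges with equal labels belong to the same matching, and distinct edges on a common walk of length at most $L$ have different labels. Choose the random permutations independently for each label, level and position, and let all edges with the same label use the same permutations.

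The types of a chain that can be present form a walk of length at most $L$ in $\Gamma$. So the probability of each chain is unchanged, and the gluing is still spread. Whether a triple is mixing now depends only on the label of its edge and on its blocks. By (4.1), some triple fails to be mixing with probability at most
$$(2\Delta)^{L+1}Qe^{-D^2}<1/2,$$
where we used $\Delta\le L$ and $D\ge3^{10L}$.

By Lemma 2.2, some outcome is diffusive and has all triples mixing. The number of outcomes is constant. Both properties can be tested in polynomial time, since chains have bounded length and each triple involves a bounded number of lines. We try all outcomes and apply Lemma 4.2.

(ii) Fix $K$ with $2\alpha K\le1/2$. Then $L=2^{O(t)}$ and $\log n=O(L\log L+t\log N)$. Take $t=\lfloor\delta\log_2\log_2N\rfloor$, with a constant $\delta>0$ so small that $L\log L\le\log N$ for large $N$.

The network is built in time $N^{O(\log\log N)}$. The gap (4.2) is $\Omega((\log N)^\delta)$, which exceeds $(\log n)^{\delta/3}$ for large $N$. We may assume $t\ge2$, so that $M/N\ge N$. There are at most $t\Delta NQ$ triples, so by (4.1) all of them are mixing with probability $1-o(1)$.

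By Lemmas 2.2 and 4.2, an approximation within $(\log n)^{\delta/3}$ therefore distinguishes the two cases of Theorem 4.1 with probability at least $9/10-o(1)$. □

## 5. Final Comments

The equality of load and wavelengths for a single source has no analogue for gossiping, even up to a constant factor. Theorem 3.2 also holds, with a different constant, in the undirected model, where paths of equal color must be edge-disjoint. Such paths are in particular arc-disjoint, and the undirected load is at most $2\pi(G)$.

With at least two fibers, the lower bound cannot be raised above a power of $\log n$. Chuzhoy and Li [13] round any undirected fractional flow of value $\phi$ among $k$ requests, with at most one unit per request, to a routing of $\Omega(\phi/\operatorname{polylog}k)$ requests with congestion two. Any $k$ gossip requests admit such a flow of value $k/(2\pi(G))$. Applying their theorem repeatedly gives $w_{2,0}(G)\le\pi(G)\operatorname{polylog}n$. Together with Theorem 3.2, this shows that the worst-case ratio $w_{c,0}/\pi$ is $(\log n)^{\Theta(1)}$ for every fixed $c\ge2$.

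We have not proved an upper bound that matches the exponent $1/(c+1)$. Our networks are also far from vertex-transitive, and we do not know whether $w/\pi$ is bounded on Cayley graphs.

## References

[1] F. De Santis, L. Gargano, M. Hammar, A. Negro, and U. Vaccaro, "Spider covers and their applications," *ISRN Discrete Mathematics*, vol. 2012, Article ID 347430, 2012.

[2] B. Beauquier, P. Hell, and S. Pérennes, "Optimal wavelength-routed multicasting," *Discrete Applied Mathematics*, vol. 84, pp. 15–20, 1998.

[3] B. Beauquier, J.-C. Bermond, L. Gargano, P. Hell, S. Pérennes, and U. Vaccaro, "Graph problems arising from wavelength-routing in all-optical networks," INRIA Research Report 3165, 1997.

[4] L. Gargano, P. Hell, and S. Pérennes, "Colouring paths in directed symmetric trees with applications to WDM routing," in *Proceedings of ICALP '97*, pp. 505–515, 1997.

[5] J.-C. Bermond, L. Gargano, S. Pérennes, A. A. Rescigno, and U. Vaccaro, "Efficient collective communication in optical networks," *Theoretical Computer Science*, vol. 233, pp. 165–189, 2000.

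[6] H.-S. Gan, H. Mokhtar, and S. Zhou, "Forwarding and optical indices of 4-regular circulant networks," *Journal of Discrete Algorithms*, vol. 35, pp. 27–39, 2015.

[7] A. Kosowski, "Forwarding and optical indices of a graph," *Discrete Applied Mathematics*, vol. 157, no. 2, pp. 321–329, 2009.

[8] P. Raghavan and C. D. Thompson, "Randomized rounding: a technique for provably good algorithms and algorithmic proofs," *Combinatorica*, vol. 7, no. 4, pp. 365–374, 1987.

[9] M. Andrews, J. Chuzhoy, V. Guruswami, S. Khanna, K. Talwar, and L. Zhang, "Inapproximability of edge-disjoint paths and low congestion routing on undirected graphs," *Combinatorica*, vol. 30, no. 5, pp. 485–520, 2010.

[10] D. Coppersmith and M. Elkin, "Sparse sourcewise and pairwise distance preservers," *SIAM Journal on Discrete Mathematics*, vol. 20, no. 2, pp. 463–501, 2006.

[11] S. Khot, "Improved inapproximability results for MaxClique, chromatic number and approximate graph coloring," in *Proceedings of FOCS '01*, pp. 600–609, 2001.

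[12] M. Mastrolilli and O. Svensson, "Hardness of approximating flow and job shop scheduling problems," *Journal of the ACM*, vol. 58, no. 5, article 20, 2011.

[13] J. Chuzhoy and S. Li, "A polylogarithmic approximation algorithm for edge-disjoint paths with congestion 2," *Journal of the ACM*, vol. 63, no. 5, article 45, 2016.
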